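# Value-Guided Speculation for Masked Diffusion Models: Reward-Tilted Sampling in Õ(√n) Steps with a Polynomially Inaccurate Verifier

Claude

*Autonomous unpublished manuscript*

## Abstract

Process verifiers can steer a generative model toward high-reward outputs, but their errors compound along the sequence. Jeon, Vuong and Tao showed that a backtracking walk on masked states corrects these errors. If the verifier is accurate within a factor $\kappa$, their walk converges to the reward-tilted law in $\widetilde O(\kappa^4n^2)$ steps, each scoring up to $nq$ states, where $n$ is the sequence length and $q$ is the vocabulary size. Under the same accuracy assumption, we give a sampler that takes $\widetilde O(\sqrt n)$ sequential steps, each scoring $\widetilde O(nq)\cdot\mathrm{poly}(\kappa)$ states. The number of steps depends only polylogarithmically on $\kappa$ and on the inverse sampling error. This also improves on the $\widetilde O(n)$ rounds of particle filters, and it matches the published bound for *exact* marginals up to logarithms, even for $\kappa=\mathrm{poly}(n)$. More generally, $\widetilde O(\sqrt D)$ steps suffice, where $D\le n\log q$ measures the dependence among the target's coordinates. The main tool is a crossover test that builds accurate block proposals from inaccurate values.

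## 1 Introduction

In many generation tasks a finished output can be scored reliably, while the promise of a partial output can only be estimated. A sampler that trusts these estimates token by token accumulates error with the sequence length. Rohatgi et al. [3] showed that the Sinclair–Jerrum backtracking walk [2] prevents this accumulation.

Jeon, Vuong and Tao [1] extended that walk to masked diffusion models, where tokens may be revealed in any order. Their main result [1, Theorem 4.3 and Corollary 4.1] concerns a $\kappa$-accurate verifier with values in $[m,M]$. Started from the fully masked state, their chain AOAR-VGB has leaf-conditioned law within total variation $\delta$ of the target after
$$O\Big((M/m)^{2\lambda}\,\kappa^4n^2\,\log\big((M/m)^\lambda\kappa n/\delta\big)\Big)$$
steps, where $\lambda\ge0$ is a re-masking parameter. Each step evaluates the verifier, in parallel, on up to $nq$ neighboring states.

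A sharper analysis of this chain cannot remove the factor $n^2$. With an exact verifier and $\lambda=0$, it already needs $\Theta(n^2)$ expected steps to reach a leaf [1, Theorem 4.5]. Sequential Monte Carlo (SMC) needs only $\widetilde O(n)$ rounds [5], but no method that reveals one token per round can go below $n$.

Sublinear samplers are known when exact marginals are available [7, 8]. They draft a block of tokens from the product of its marginals and then verify the draft. An imperfect verifier obstructs both stages. A constant-factor error at each coordinate can make the draft exponentially inaccurate, and the normalized likelihoods needed for verification are unavailable.

This paper introduces *Value-Guided Speculation* (MDM-VGS), which overcomes both obstacles. It learns its drafts from the verifier, and it replaces verification by an unbiased branching rule.

| Sampler | Oracle error | Sequential rounds | Queries per round |
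|---|---|---|---|
| AOAR-VGB, $\lambda=0$ [1] | factor $\kappa$ | $\widetilde O(\kappa^4n^2)$ | $nq$ |
| SMC [5]; see also [6] | constant factor | $\widetilde O(n)$ | $\widetilde O(n)$ for fixed $q$ |
| Autospeculation [8, Theorem 1] | exact | $\widetilde O(\sqrt n)$ | $\widetilde O(nq)$ in total |
| **MDM-VGS** | factor $\kappa$ | $\widetilde O(\sqrt n)$ | $\widetilde O(nq)\cdot\mathrm{poly}(\kappa)$ |

**Contributions.**

- We reduce the step complexity in [1] from $\widetilde O(n^2)$ to $\widetilde O(\sqrt n)$. For fixed $\kappa$, this holds with the same budget of $nq$ queries per step. The bounds $m,M$ are not needed.
- We show that verifier error increases the number of rounds only polylogarithmically, provided the batch size grows polynomially with $\kappa$.
- We prove a bound that adapts to the target. For example, with fixed $\kappa$, an unknown mixture of polynomially many product laws can be sampled in polylogarithmically many rounds and $\widetilde O(nq)$ queries in total.

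## 2 Other related works

Momentum lifts of the backtracking walk [4, 1] give speedups when $\kappa$ is close to one, but they still move one token at a time. Golowich, Moitra and Rohatgi [6] prove that prefix queries to a constant-factor verifier require $\Omega(n^2/\log^2n)$ evaluations, so our result must use any-order access. They also give a faster sampler for targets in a known finite class. That sampler stops at large density ratios, prunes and duplicates partial samples, and ends with a rejection step. It is the closest precursor of our branching rule. An outer rejection step for SMC also appears in [5].

For exact marginals, Anari, Gao and Rubinstein [7] proved an upper bound of $\widetilde O(n^{2/3})$ rounds and a lower bound of $\widetilde\Omega(n^{1/3})$ rounds. Anari et al. [8] improved the upper bound to $\widetilde O(\sqrt n)$. From these works we take block speculation and the use of the pinning lemma [9, 10]. Our geometric schedule and its entropy calculation follow the study of unmasking schedules in [11, 12].

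Several other ingredients have standard origins: the spine of a branching process [13], divide-and-conquer SMC [14], crossover moves [15], direct-sum testing [16], and context-tree weighting [17]. The new technical step is Theorem 4.2, whose proof uses crossovers to reset the estimation error to $O(\log\kappa)$ whenever two blocks are merged.

## 3 Preliminaries

Let $\mathcal V$ be a vocabulary of size $q\ge2$, and let $n\ge2$. The masked states form $\mathcal Z=(\mathcal V\cup\{\texttt{[mask]}\})^n$, the leaves form $\mathcal Y=\mathcal V^n$, and $\varnothing$ is the fully masked state. We write $\mathcal C(z)$ for the leaves compatible with $z$. The conditioning context is fixed and suppressed.

**Reward-tilted sampling.** Given a reference law $\pi_{\rm ref}$ and a reward $\tau\ge0$, put
$$U(z)=\sum_{y\in\mathcal C(z)}\pi_{\rm ref}(y)\tau(y),\qquad Z=U(\varnothing)>0.$$
The target is $\pi^\star(y)=U(y)/Z$.

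**Value of partial configurations.** The true value is $V^\star(z)=U(z)/\pi_{\rm ref}(z)$. A verifier supplies an estimate $\widehat V(z)$, and we put $\widehat U(z)=\pi_{\rm ref}(z)\widehat V(z)$. If $w$ assigns tokens to some masked coordinates of $z$, let $zw$ be the resulting state. For $U(z)>0$, define
$$p^z(w)=\frac{U(zw)}{U(z)},\qquad \hat p^z(w)=\frac{\widehat U(zw)}{\widehat U(z)}.$$
The function $\hat p^z$ need not be normalized or consistent under marginalization.

**Cost model.** A *query* returns $\widehat U(z)$, and a *round* is a batch of simultaneous queries. This uses joint reference conditionals, as in [1, Appendix E.1]. If only single-site conditionals are available, the chain rule computes each $\pi_{\rm ref}(z)$ from at most $n$ parallel calls. This adds work but no rounds.

**Dependence.** The total correlation and dual total correlation of a random vector $Y$ are
$$\mathrm{TC}=\sum_iH(Y_i)-H(Y),\qquad \mathrm{DTC}=H(Y)-\sum_iH(Y_i\mid Y_{-i}).$$
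Call $D\in[1,n\log q]$ a *dependence bound* if $\min\{\mathrm{TC},\mathrm{DTC}\}\le D$ under $\pi^\star(\cdot\mid\mathcal C(z))$ for every $z$ with $U(z)>0$. The choice $D=n\log q$ is always valid.

## 4 Methods and Theoretical Guarantees

### 4.1 Formulation of MDM-VGS

We use [1, Assumption 4.1] without its boundedness condition.

**Assumption 4.1.** For every state, $\kappa^{-1}U(z)\le\widehat U(z)\le\kappa U(z)$. For every leaf, $\widehat U(y)=U(y)$.

By rounding up, we take $\kappa\ge2$ to be an integer. The sampler is given $\kappa$, a dependence bound $D$, and an accuracy $\delta\in(0,1/2)$. Throughout,
$$\ell=\log(nq\kappa/\delta).$$

The sampler maintains particles, each at a state with $U>0$. A particle works on an ordered block $I$ of coordinates. It holds a *draft* $\rho$, which is a law on $\mathcal V^I$ whose support contains every feasible assignment.

**Definition 4.1 (Speculative expansion).** Put $\Lambda=3\kappa^2$ and $\Gamma=2\kappa^4\Lambda$. Suppose a particle at state $u$ has revealed a proper initial segment of $I$.

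A *word* $w$ assigns tokens to the next coordinates of $I$. Write $\rho(w)$ for its draft probability, conditional on the revealed segment, and ignore words with $\rho(w)=0$. Write $w'\prec w$ for a proper, possibly empty, prefix. Call $w$ *heavy* if $\hat p^u(w)>\Lambda\rho(w)$, and set
$$\operatorname{load}(w)=\sum_{w'\prec w}\ \sum_{a\in\mathcal V:\ w'a\text{ heavy}}\frac{\hat p^u(w'a)}{\rho(w')}.$$
A nonempty word is *stopping* if it is heavy, has load greater than $\Gamma$, or completes $I$. Let $\mathcal S$ be the set of stopping words with no stopping proper prefix.

The expansion has three steps.

1. Draw the rest of the block from $\rho$. In one round, query every one-token extension of every proper prefix of this draw. Let $\xi$ be the prefix of the draw that lies in $\mathcal S$.
2. Give each heavy word $w'a$ with $w'\prec\xi$ the weight $\hat p^u(w'a)/\rho(w')$. If $\xi$ is not heavy, give it the weight $\hat p^u(\xi)/\rho(\xi)$.
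3. Make $2\Gamma$ independent draws. Each creates a child at $uw$ with probability $\operatorname{weight}(w)/(2\Gamma)$, and creates nothing with the remaining probability.

Lemma D.1 shows that the weights sum to at most $2\Gamma$.

**Definition 4.2 (MDM-VGS).** Put $K=\lceil\sqrt D\rceil$ and $G_0=\lceil c_0K\ell^3\rceil$, where $c_0$ is a sufficiently large absolute constant. There are $\lceil\log_2(2/\delta)\rceil$ epochs, each of $2G_0$ generations. In a generation, each non-leaf particle does the following.

1. At the start of an epoch, it orders its $r$ masked coordinates uniformly at random and cuts them into new blocks. The block that follows the first $s$ coordinates has size
$$b=1+\big\lfloor\min\{s,r-s\}/(2K)\big\rfloor. \tag{1}$$
2. At the start of a block, it computes a draft by Definition C.1.
3. It performs a speculative expansion. Its children inherit its ordering and draft.

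Particles at leaves stay unchanged. The population procedure of Definition B.1 runs this rule from $\varnothing$ and selects the output.

### 4.2 Sampling guarantee

**Theorem 4.1.** *Under Assumption 4.1, MDM-VGS returns either a configuration of positive reward or a failure symbol, and its output law is within total variation $\delta$ of $\pi^\star$. On every execution it uses*
$$O(\sqrt D\,\ell^7)\ \text{ rounds, each with at most }\ nq\,(\kappa\ell)^{O(1)}\ \text{ queries},$$
*and $\mathrm{poly}(n,q,\kappa,\ell)$ arithmetic operations.*

Taking $D=n\log q$, and splitting rounds into smaller batches when needed, gives the comparison with [1].

**Corollary 4.1.** *Every target can be sampled to accuracy $\delta$ in $\sqrt n\,(\kappa\ell)^{O(1)}$ steps of at most $nq$ queries each. If $q,\kappa,1/\delta\le\mathrm{poly}(n)$, it can be sampled in $\sqrt n\,\mathrm{polylog}(n)$ rounds with polynomially many queries.*

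**Corollary 4.2.** *Let $d\ge1$. Then $O(\sqrt d\,\ell^7)$ rounds and $nq\sqrt d\,(\kappa\ell)^{O(1)}$ total queries suffice in either of the following cases.*

1. *The target is a mixture of at most $e^d$ product laws. This includes any target with at most $e^d$ feasible configurations.*
2. *The reference law is a product, $0<m\le\widehat V\le M$ on non-leaf states with $U>0$, and $d=\log(q\kappa^2M/m)$.*

The same construction gives a parallel form of the Sinclair–Jerrum amplification of crude counts [2].

**Corollary 4.3.** *With probability at least $1-\delta$, one can estimate $Z$ to relative error $\delta$ in $O(\sqrt D\,\ell^7)$ rounds of $nq\,\delta^{-2}(\kappa\ell)^{O(1)}$ queries each.*

These results rest on the following guarantee for drafts.

**Theorem 4.2.** *Let $U(z)>0$, let $I$ be a set of masked coordinates, and let $p_I$ be their conditional target law, with total correlation $T_I$. In $O(\ell^3)$ rounds of at most $|I|q(\kappa\ell)^{O(1)}$ queries each, one can construct a draft $\rho$ such that, with probability at least $1-1/n$,*
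$$\mathrm{KL}(p_I\|\rho)=O(\ell^2+\ell^3T_I).$$
*The support of $\rho$ always contains that of $p_I$, and all marginal probabilities of $\rho$ are computable in polynomial time.*

**Proof sketch.** Drafts are learned on a binary tree of sub-blocks. Approximations for two halves allow sampling from a truncated version of $\hat p^z$ on their union. The marginals of these samples can be misleading, since the verifier may amplify a rare part of the target. We therefore choose an anchor sample and retain only samples whose random crossover with the anchor keeps substantial weight. For a typical anchor, the retained marginals have total squared Hellinger error $O(\log\kappa)$. This bound does not grow with the block size, so errors do not accumulate up the tree.

Speculative expansion is unbiased for any draft. Along a true target sample, it crosses a block in $O(1+\mathrm{KL}(p_I\|\rho))$ expected generations. Schedule (1) has $\widetilde O(K)$ blocks, whose total correlations sum to at most $D/K$ in expectation. The choice $K\approx\sqrt D$ balances these costs. Complete proofs are in the appendices.

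## 5 Conclusion and Future Work

Any-order access permits reward-tilted sampling in $\widetilde O(\sqrt n)$ sequential steps, even when the process verifier is wrong by a polynomial factor.

The result has three limitations. The constants are large, and the sampler has not been tested experimentally. Its total work has a higher power of $\kappa$ than that of AOAR-VGB. Finally, we do not prove that the round count or the total query count is optimal, although [7] rules out polylogarithmically many rounds for general targets. It would be useful to extend Theorem 4.2 to verifiers that are accurate only on average.

## A Shared Setup

**Potential.** For $U(z)>0$, put $v(z)=\kappa U(z)/\widehat U(z)\in[1,\kappa^2]$. This function is used only in the analysis. Assumption 4.1 gives
$$\kappa^{-2}p^z\le\hat p^z\le\kappa^2p^z,\qquad \hat p^z(w)\,v(zw)=p^z(w)\,v(z)\quad\text{if }p^z(w)>0. \tag{2}$$

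**Divergences.** Let $h^2(\alpha,\beta)=\sum_a(\sqrt{\alpha(a)}-\sqrt{\beta(a)})^2$. The metric $h$ contracts under marginalization, $h^2$ is convex, and $h^2\le\mathrm{KL}$.

Suppose $P\le e^cQ$ are laws of a finite sequence. Let $P_i,Q_i$ be the conditional laws of its $i$th entry given the earlier entries. The chain rule gives
$$\sum_i\mathbb E_P\,h^2(P_i,Q_i)\le\mathrm{KL}(P\|Q)\le c. \tag{3}$$
We also use the standard bound (see [18])
$$\alpha\le C\beta\ \Longrightarrow\ \mathrm{KL}(\alpha\|\beta)\le(2+\log C)\,h^2(\alpha,\beta). \tag{4}$$
It follows from $t\log t-t+1\le(2+\log^+t)(\sqrt t-1)^2$ for $t\ge0$.

**Lemma A.1 (Schedule).** *Fix $z$ with $U(z)>0$ and $r$ masks. Draw $Y\sim\pi^\star(\cdot\mid\mathcal C(z))$ and an independent uniform ordering $\sigma$ of the masks. Schedule (1) has $O(K\log n)$ blocks. If $T_I$ is the total correlation of block $I$ given the realized earlier blocks, then $\mathbb E\sum_IT_I\le D/K$.*

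*Proof.* While $1\le s\le r/2$, each block multiplies $s$ by at least $1+1/(2K)$. Afterwards, each block multiplies $r-s$ by at most $1-1/(2K)$. This bounds the number of blocks.

Let $e_t=\mathbb E_\sigma H(Y_{\sigma_t}\mid Y_{\sigma_1},\dots,Y_{\sigma_{t-1}})$. Since the ordering is uniform and conditioning reduces entropy, $\Delta_t=e_t-e_{t+1}\ge0$. The chain rule gives
$$\mathrm{TC}=\sum_t(e_1-e_t)=\sum_{t<r}(r-t)\Delta_t,\qquad \mathrm{DTC}=\sum_t(e_t-e_r)=\sum_{t<r}t\Delta_t.$$
For the block at positions $s+1,\dots,s+b$,
$$\mathbb ET_I=\sum_{j=1}^b(e_{s+1}-e_{s+j})\le(b-1)\sum_{t=s+1}^{s+b-1}\Delta_t.$$
For these $t$, (1) gives $t\ge2K(b-1)$ and $r-t\ge(2K-1)(b-1)$. Hence $b-1\le\min\{t,r-t\}/K$. Summing over blocks proves the claim. ∎

## B Sampling from a Branching Population

Call a branching rule *$B$-bounded* if it has the following properties. Each particle carries a state with $U>0$ and possibly other data. Particles reproduce independently, each has at most $B$ children, and
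$$\mathbb E\sum_{\text{children}}v(\text{child})\le v(\text{parent}).$$
A terminal particle has itself as its only child.

Starting from one root, let $\theta(y)$ be the expected number of terminal particles at $y$ in generation $G$. Write $|\theta|=\sum_y\theta(y)$.

**Definition B.1 (Population procedure).** Given $\alpha\in(0,1]$ and $\eta\in(0,1/4]$, put
$$N=4GB\kappa^2,\qquad t=\Big\lceil\log\frac{64G\kappa^4}{\alpha^2\eta^2}\Big\rceil,\qquad \bar N=N(2\kappa^2+t).$$
A *trial* runs $G$ generations from $N$ roots and aborts if the population ever exceeds $\bar N$. Otherwise, it draws $j$ uniformly from $\{1,\dots,\bar N\}$ and returns the $j$th terminal particle, if one exists. Run $\lceil2\bar N\log(2/\eta)/(N\alpha)\rceil$ independent trials in parallel. Return the result of the successful trial of lowest index, or fail if there is none.

**Lemma B.1.** *The procedure expands at most $G\,(B\kappa\alpha^{-1}\log(G/\eta))^{O(1)}$ particles per generation. If $|\theta|\ge\alpha$, its output law is within total variation $\eta$ of $\theta/|\theta|$.*

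*Proof.* The first claim follows from the population cap.

Consider a trial without aborting, and let $W_g$ be the sum of $v$ over generation $g$. The total potential $F$ of one particle's children lies in $[0,B\kappa^2]$. For $0\le s\le2/N$ we have $sF\le1/(2G)$, so
$$e^{sF}\le1+sF\big(1+\tfrac1{2G}\big).$$
By independence,
$$\mathbb E[e^{sW_{g+1}}\mid\text{generation }g]\le e^{s(1+1/(2G))W_g}.$$
Iterate from $s=1/N$, using $(1+1/(2G))^G\le2$. This gives $\mathbb Ee^{W_g/N}\le e^{2\kappa^2}$ for $g\le G$, and therefore
$$\mathbb P\big(W_g>N(2\kappa^2+x)\big)\le e^{-x}\qquad(x\ge0).$$
Since $v\ge1$, the abort probability is at most $Ge^{-t}$. Also, the final number $X$ of terminal particles satisfies $\|X\|_2\le N(2\kappa^2+\sqrt2)\le4\kappa^2N$. Cauchy–Schwarz gives
$$\mathbb E[X\mathbf 1_{\rm abort}]\le4\kappa^2N\sqrt{Ge^{-t}}\le\eta N|\theta|/2. \tag{5}$$

A trial thus returns $y$ with probability at most $N\theta(y)/\bar N$, and succeeds with probability at least $(1-\eta/2)N|\theta|/\bar N$. Conditional on success, its law is within $\eta/2$ of $\theta/|\theta|$. All trials fail with probability at most $\eta/2$. ∎

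## C Learning Drafts

### C.1 Setup and notation

Fix $z$ and $I$, and write $p=p^z$ and $\hat p=\hat p^z$. Let $\nu_i$ be the true marginal at coordinate $i$. For $J\subseteq I$, put $\nu_J=\bigotimes_{i\in J}\nu_i$ and $T_J=\mathrm{KL}(p_J\|\nu_J)$. Subadditivity of entropy gives
$$\sum_jT_{J_j}\le T_J\qquad\text{for disjoint }J_1,J_2,\ldots\subseteq J. \tag{6}$$
Set
$$A=4400\log\kappa,\quad k=\lceil3200A^2\rceil,\quad L=\lceil128\kappa^4\log n\rceil,\quad \Lambda_0=1200\kappa^6L^2k.$$
Call $J$ *good* if $T_J\le10^{-6}$. Call a product law $\bigotimes_{i\in J}\beta_i$ *accurate* if $\sum_{i\in J}h^2(\beta_i,\nu_i)\le A$. The algorithm does not test either property.

One round obtains all single-site values $\hat p_i(a)$. To *floor* a probability vector $\beta_i$, replace it by the normalization $\beta_i^+$ of $\max\{\beta_i,\kappa^{-2}\hat p_i\}$. Then
$$h(\beta_i^+,\nu_i)\le h(\beta_i,\nu_i),\qquad \nu_i\le2\kappa^4\beta_i^+. \tag{7}$$
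Indeed, $\kappa^{-4}\nu_i\le\kappa^{-2}\hat p_i\le\nu_i$. Taking the maximum therefore moves entries only toward $\nu_i$ and gives total mass in $[1,2]$. Normalization projects the square-root vector onto the unit ball, which cannot increase its distance from $\sqrt{\nu_i}$.

**Definition C.1 (Draft construction).** Split $I$ into a balanced binary tree of subsets. Each node $J$ receives a list of $L$ floored product laws, whose average is denoted by $\bar\rho_J$. At a singleton, every entry is the floored uniform law. Process the other nodes from the bottom up, with each level in parallel. Let $J$ have children $J',J''$.

*Sampling rule.* A root particle assigns the coordinates of $J$ independently and uniformly to parts $J^1,\dots,J^k$. Its descendants inherit this partition. In generation $j$, a particle draws $y_{J^j}$ from the corresponding marginal of $\gamma=\bar\rho_{J'}\otimes\bar\rho_{J''}$ and computes
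$$\omega_j=\frac{\hat p(y_{J^1\cup\dots\cup J^j})}{\hat p(y_{J^1\cup\dots\cup J^{j-1}})\,\gamma(y_{J^j})}.$$
If $\omega_j\le\Lambda_0$, it creates $\mathrm{Binomial}(\Lambda_0,\omega_j/\Lambda_0)$ copies of this extension. Otherwise it creates none. Particles in generation $k$ are terminal.

Put $R=32\kappa^4|J|q$. A *sample* is an independent output of Definition B.1 for this rule, with $\alpha=1/(5\kappa^2)$ and $\eta=1/(64\kappa^4(R+1))$.

*Crossover test.* Given $y,y'\in\mathcal V^J$ and $S\subseteq J$, exchange their tokens on $S$ to obtain $u,u'$. The triple $(y,y',S)$ *passes* if
$$\hat p(y)\hat p(y')\le16\kappa^8\,\hat p(u)\hat p(u').$$

*List entries.* Construct the $L$ entries independently, in parallel. For each entry, draw an anchor sample $y$ and $R$ further samples $y'$. Test each $y'$ with its own uniform subset $S$. Take the empirical marginals of the first $|J|q$ samples that pass, floor them, and form their product. If a sample fails or too few pass, use floored uniform marginals.

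*Output.* Put $\rho_J=\bar\rho_J$ at singletons, and
$$\rho_J=\tfrac12\bar\rho_J+\tfrac12\,\rho_{J'}\otimes\rho_{J''}$$
at all other nodes. The draft is $\rho_I$.

### C.2 One merge

In this subsection, $J$ is good and each child's list contains an accurate law. We condition on these two lists and abbreviate $\nu_J$ to $\nu$.

By (2), the sampling rule is $\Lambda_0$-bounded. Its weights telescope, so its mean measure is $\theta(y)=\hat p(y)\phi(y)$. Here $\phi(y)$ is the probability, over the partition, that every $\omega_j$ along $y$ is at most $\Lambda_0$. We set $\phi(y)=0$ when $p(y)=0$.

**Lemma C.1 (Coverage).** *We have $|\theta|\ge1/(5\kappa^2)$, so $\mu=\theta/|\theta|$ satisfies $\mu\le5\kappa^2\hat p$. There is a set $\mathcal T$ with $\nu(\mathcal T)\ge0.94$ on which*
$$\frac{\nu}{2\kappa^2}\le\hat p\le2\kappa^2\nu,\qquad \mu\ge\frac{\nu}{4\kappa^4}.$$

*Proof.* There is a floored product law $\beta$ with $\gamma\ge\beta/L^2$ and $\sum_ih_i^2\le2A$, where $h_i=h(\beta_i,\nu_i)$. Draw $y\sim\nu$ independently of the partition. We consider three events.

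First, given the partition, the ratios $X_j=(p/\nu)(y_{J^1\cup\dots\cup J^j})$ form a martingale with $X_0=1$. Pinsker's inequality gives $\mathbb E|X_k-1|\le\sqrt{2T_J}\le0.002$. By Doob's inequality, all $X_j$ lie in $[1/2,3/2]$ except with probability $0.004$.

Second, put $r_i=\nu_i(y_i)/\beta_i(y_i)\le2\kappa^4$, and call $i$ an *outlier* if $r_i>4$. An outlier token $a$ satisfies $(\sqrt{\nu_i(a)}-\sqrt{\beta_i(a)})^2\ge\nu_i(a)/4$. Hence $i$ is an outlier with probability at most $4h_i^2$. By independence, some part contains two outliers with probability at most $(8A)^2/(2k)\le0.01$.

Third, put $r_i'=1$ for outliers and $r_i'=r_i$ otherwise. Summing over non-outlier tokens,
$$\mathbb Er_i'-1=\sum_a\frac{(\nu_i(a)-\beta_i(a))^2}{\beta_i(a)}+\sum_a\big(\nu_i(a)-\beta_i(a)\big)\le9h_i^2.$$
For the first sum we used $(1+\sqrt{\nu_i(a)/\beta_i(a)})^2\le9$. The second sum is nonpositive, since $\nu_i>\beta_i$ on outlier tokens. Averaging also over the partition,
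$$\mathbb E\prod_{i\in J^j}r_i'=\prod_{i\in J}\Big(1+\frac{\mathbb Er_i'-1}{k}\Big)\le e^{18A/k}\le2.$$
Thus all $k$ of these products are at most $200k$, except with probability $0.01$.

Outside the three exceptional events, every $j$ satisfies
$$\omega_j\le\kappa^2\,\frac{X_j}{X_{j-1}}\,L^2\prod_{i\in J^j}r_i\le\kappa^2\cdot3\cdot L^2\cdot2\kappa^4\cdot200k=\Lambda_0.$$
Therefore $\mathbb E_\nu(1-\phi)\le0.024$. Define
$$\mathcal T=\{y:\ \phi(y)\ge1/2,\ \ 1/2\le p(y)/\nu(y)\le2\}.$$
Then $\nu(\mathcal T)\ge1-0.048-0.004\ge0.94$. On $\mathcal T$, (2) gives the bounds on $\hat p$, and also $\theta\ge\nu/(4\kappa^2)$. Together with $\theta\le\hat p$ and $|\theta|\le\kappa^2$, this proves the remaining claims. ∎

For an anchor $y$, draw $y'\sim\mu$ and a uniform subset $S$. Let $\mu^y$ be the law of $y'$ conditional on passing, and let $\mu_i^y$ be its $i$th marginal.

**Lemma C.2 (Crossover filtering).** *There is a set of anchors of $\mu$-measure at least $1/(16\kappa^4)$ for which the passing probability is at least $1/(8\kappa^4)$ and*
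$$\sum_{i\in J}h^2(\mu_i^y,\nu_i)\le2176\log\kappa.$$

*Proof.* First let $y,y'$ be independent draws from $\nu$. Since $\nu$ is a product, each of $y,y',u,u'$ has law $\nu$, and $\nu(y)\nu(y')=\nu(u)\nu(u')$. All four lie in $\mathcal T$ with probability at least $0.76$. In that case the test passes.

Let $\mathcal A\subseteq\mathcal T$ consist of the anchors for which the conditional probability that all four lie in $\mathcal T$ is at least $1/2$. Markov's inequality gives $\nu(\mathcal A)\ge1/2$. By Lemma C.1, every $y\in\mathcal A$ has passing probability at least $1/(8\kappa^4)$ when $y'\sim\mu$.

We compare three laws of $(y,y',S)$. Under $P$, draw $y\sim\nu(\cdot\mid\mathcal A)$, and then draw $(y',S)$ from $\mu\otimes\mathrm{Unif}$ conditional on passing. The other two laws are
$$Q(y,y',S)=2^{-|J|}\nu(y)\mu(y'),\qquad Q'(y,y',S)=2^{-|J|}p(u)p(u').$$
The measure $Q'$ has total mass one because, for each $S$, crossover is a bijection.

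We have $P\le16\kappa^4Q$. On the support of $P$, Lemma C.1, the test and (2) give
$$\nu(y)\mu(y')\le10\kappa^4\,\hat p(y)\hat p(y')\le160\kappa^{16}\,p(u)p(u').$$
Hence $P\le2560\kappa^{20}Q'$. Since $\kappa\ge2$, both density ratios are at most $e^c$ for $c=32\log\kappa$.

Reveal the triples $(y_i,y_i',\mathbf 1_{i\in S})$ one coordinate at a time, and let $Q_i,Q_i'$ be the conditional laws. Applying (3) twice, followed by the triangle inequality, gives
$$\sum_i\mathbb E_P\,h^2(Q_i,Q_i')\le4c.$$

Consider the involution $\iota(a,a',s)=(a',a,1-s)$. Applying it at coordinate $i$ leaves $u$ and $u'$ unchanged, so $Q_i'$ is $\iota$-invariant. On the other hand,
$$Q_i=\nu_i\otimes g_i\otimes\mathrm{Unif},\qquad g_i=\mu(y_i'=\cdot\mid y_{<i}').$$
The first marginals of $Q_i$ and $\iota Q_i$ are $\nu_i$ and $g_i$. It follows that
$$h(\nu_i,g_i)\le h(Q_i,\iota Q_i)\le2h(Q_i,Q_i'),$$
and so $\sum_i\mathbb E_Ph^2(\nu_i,g_i)\le16c$.

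Now put $g_i^y=\mu^y(y_i'=\cdot\mid y_{<i}')$. For $y\in\mathcal A$ we have $\mu^y\le8\kappa^4\mu$, so (3) gives $\sum_i\mathbb E_Ph^2(g_i^y,g_i)\le c$. Also, $\mathbb E_P[g_i^y\mid y]=\mu_i^y$. Convexity and the triangle inequality yield
$$\mathbb E_{y\sim\nu(\cdot\mid\mathcal A)}\sum_ih^2(\mu_i^y,\nu_i)\le2c+32c=34c.$$
The sum is therefore at most $68c=2176\log\kappa$ on a subset of $\mathcal A$ of $\nu$-measure at least $1/4$. By Lemma C.1, this subset has $\mu$-measure at least $1/(16\kappa^4)$. ∎

**Lemma C.3 (Accuracy is preserved).** *The list at $J$ contains an accurate law with probability at least $1-n^{-2}$.*

*Proof.* Suppose first that samples have law exactly $\mu$, and fix an anchor from Lemma C.2. Extend the tested samples to an infinite independent sequence.

The expected number of tests needed for $|J|q$ passes is at most $R/4$. Thus $R$ tests suffice with probability at least $3/4$. The passing samples are independent with law $\mu^y$, so their empirical marginals $\beta_i$ satisfy
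$$\mathbb Eh^2(\beta_i,\mu_i^y)\le\sum_{a:\,\mu_i^y(a)>0}\frac{\operatorname{Var}\beta_i(a)}{\mu_i^y(a)}\le\frac1{|J|}.$$
Hence $\sum_ih^2(\beta_i,\mu_i^y)\le4$ with probability at least $3/4$. When both events occur,
$$\sum_ih^2(\beta_i,\nu_i)\le8+4352\log\kappa\le A.$$
Flooring preserves this bound by (7). With exact samples, an entry is therefore accurate with probability at least $1/(32\kappa^4)$.

By Lemmas B.1 and C.1, using the actual samples reduces this probability by at most $(R+1)\eta=1/(64\kappa^4)$. All $L$ entries fail with probability at most $e^{-L/(64\kappa^4)}\le n^{-2}$. ∎

### C.3 Proof of Theorem 4.2

Singletons are good, and their list entries are accurate because $h^2\le2$. By (6), descendants of good nodes are good. Lemma C.3 and a union bound show that, with probability at least $1-1/n$, every good node has an accurate entry. Assume this event.

Let $a$ be the number of nodes that are not good. Applying (6) at each depth gives $a\le10^6T_I\lceil\log_2n\rceil$. There are $a+1$ maximal good nodes, and they partition $I$. Choose an accurate entry at each, and let $\beta$ be the product of these entries. The recursion for the draft gives
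$$\rho_I\ge2^{-a}(2L)^{-(a+1)}\beta.$$
Since $\mathrm{KL}(p_I\|\beta)=T_I+\sum_i\mathrm{KL}(\nu_i\|\beta_i)$, equations (4) and (7) imply
$$\mathrm{KL}(p_I\|\rho_I)\le T_I+(a+1)\Big[\log(4L)+A\big(2+\log(2\kappa^4)\big)\Big]=O(\ell^2+\ell^3T_I).$$

Each of the $O(\log n)$ levels takes $k+1=O(\ell^2)$ rounds. Node $J$ makes $L(R+1)$ parallel calls to the population procedure. By Lemma B.1, each call uses $(\kappa\ell)^{O(1)}$ queries per round, whether or not $J$ is good. Summing over a level gives the query bound. Flooring ensures the support condition, and the recursion for $\rho_I$ also computes all of its marginal probabilities. ∎

## D Analysis of MDM-VGS

### D.1 Speculative expansion

We use the notation of Definition 4.1, with $p=p^u$ and $\hat p=\hat p^u$. Every completion of positive draft probability has exactly one prefix in $\mathcal S$. Thus
$$\sum_{w\in\mathcal S}p(w)=\sum_{w\in\mathcal S}\rho(w)=1.$$

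**Lemma D.1 (Unbiased branching).** *Only words in $\mathcal S$ receive weight, and the weights sum to at most $2\Gamma$. For each $w\in\mathcal S$, the expected number of children at $uw$ is $\hat p(w)$. In particular, the rule is $2\Gamma$-bounded.*

*Proof.* If $w'\prec\xi$ and $w'a$ is heavy, then $w'a$ has no stopping proper prefix, so it lies in $\mathcal S$. A heavy word $w'a\in\mathcal S$ receives its weight with probability $\rho(w')$. Any other $w\in\mathcal S$ receives its weight with probability $\rho(w)$. In both cases, the expected weight is the word's $\hat p$-value.

The heavy weights sum to $\operatorname{load}(\xi)$. Let $w'$ be the longest proper prefix of $\xi$. It is not heavy and has load at most $\Gamma$. Assumption 4.1 gives $\sum_a\hat p(w'a)\le\kappa^2\hat p(w')$, so $\operatorname{load}(\xi)\le\Gamma+\kappa^2\Lambda$. The remaining weight is at most $\Lambda$, and $\Gamma+\kappa^2\Lambda+\Lambda\le2\Gamma$.

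Finally, (2) shows that the expected total potential of the children is $v(u)$. ∎

Define the *spine* as follows. Draw $Y\sim\pi^\star$ independently of all other randomness. Follow one trajectory that chooses orderings and drafts as in Definition 4.2. At each expansion, it moves along the unique word of $\mathcal S$ that agrees with $Y$.

Membership in $\mathcal S$ does not depend on later tokens. Given the history, $Y$ therefore has the target law conditioned on the current state, and the spine chooses $w$ with probability $p(w)$.

**Lemma D.2 (Crossing a block).** *Given the history at the start of block $I$ and its draft $\rho$, the spine completes $I$ in at most $2+2e\,\mathrm{KL}(p_I\|\rho)$ expected generations, provided the epoch is not interrupted.*

*Proof.* Consider one expansion. Let $\mathcal O\subseteq\mathcal S$ consist of the non-heavy words with load greater than $\Gamma$. By Lemma D.1, $\mathbb E\operatorname{load}(\xi)\le\sum_{\mathcal S}\hat p\le\kappa^2$. Markov's inequality gives
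$$\sum_{w\in\mathcal O}p(w)\le\kappa^2\Lambda\,\mathbb P(\xi\in\mathcal O)\le\frac{\kappa^4\Lambda}{\Gamma}=\frac12.$$
Hence, with conditional probability at least $1/2$, the spine's word is heavy or completes the block.

Let $x=p(w)/\rho(w)$ for the spine's word $w$. Conditionally on the history, $\mathbb E[1/x]\le1$. A heavy word has $x>3>e$, and
$$\log x\ge1-1/x+e^{-1}\mathbf 1\{x>e\}.$$
The conditional probability of a heavy word is therefore at most $e\,\mathbb E\log x$.

Over the whole block, the terms $\log x$ sum to $\log(p_I(Y_I)/\rho(Y_I))$. The expected number of heavy words is thus at most $e\,\mathrm{KL}(p_I\|\rho)$. Exactly one word completes the block, which proves the bound. ∎

### D.2 Proof of Theorem 4.1

Condition on the spine's history at the start of an epoch, and imagine continuing that epoch until it reaches a leaf. A block never takes more than $n$ generations, so the failure event in Theorem 4.2 adds at most one expected generation per block. By Theorem 4.2 and Lemmas A.1 and D.2, the expected total is
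$$O\big(\ell^2K\log n+\ell^3D/K\big)=O(K\ell^3).$$
Choose $c_0$ so that this is at most $G_0$. By Markov's inequality, each epoch then finishes with conditional probability at least $1/2$.

Let $G=2G_0\lceil\log_2(2/\delta)\rceil$, and let $E$ be the event that the spine reaches a leaf within $G$ generations. Then $\mathbb P(E)\ge1-\delta/2$.

By Lemma D.1 and (2), the mean number of children at $uw$ equals the spine's transition probability multiplied by $v(u)/v(uw)$. These factors telescope along a trajectory. Since $v=\kappa$ at leaves, the mean terminal measure is
$$\theta(y)=\frac{Z}{\widehat U(\varnothing)}\,\mathbb P(Y=y,\ E). \tag{8}$$
Consequently $|\theta|\ge1/(2\kappa)$, and $\theta/|\theta|$ is within total variation $\delta/2$ of $\pi^\star$.

Run Definition B.1 with $B=2\Gamma$, $\alpha=1/(2\kappa)$ and $\eta=\delta/2$. Lemma B.1 bounds the total error by $\delta$. Children are created only at states with $\widehat U>0$, so every returned leaf has positive reward.

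There are $G=O(K\ell^4)$ generations, each taking $O(\ell^3)$ rounds. At most $K(\kappa\ell)^{O(1)}$ particles are expanded at once, and each works on a block of size at most $1+n/K$. Each round therefore uses at most
$$K(1+n/K)\,q\,(\kappa\ell)^{O(1)}=nq\,(\kappa\ell)^{O(1)}$$
queries, since $K\le1+\sqrt{n\ell}$. All remaining work consists of polynomially many arithmetic operations and categorical draws. ∎

### D.3 Proofs of the corollaries

*Proof of Corollary 4.2.* We show that $\min\{d,n\log q\}$ is a dependence bound.

In the first case, every conditioning is again a mixture of at most $e^d$ product laws. Let $W$ be the mixture label. Then $H(Y)\le H(W)+\sum_iH(Y_i\mid W)$ and $H(Y_i\mid Y_{-i})\ge H(Y_i\mid W)$. Thus $\mathrm{DTC}\le H(W)\le d$.

In the second case, let $I\ne\emptyset$ be the masked set of $z$, and let $J$ omit one coordinate of $I$. Then $T_I\le T_J+\log q$. Total correlation is the smallest KL divergence to a product law. Comparing with the reference law gives
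$$T_J\le\mathbb E_{w\sim p_J^z}\log\frac{V^\star(zw)}{V^\star(z)}\le\log\frac{\kappa^2M}{m},$$
because both $z$ and $zw$ are non-leaf states. ∎

*Proof of Corollary 4.3.* For one trial in the proof of Theorem 4.1, record $\widehat U(\varnothing)X/N$, where $X$ is the number of terminal particles. Record zero if the trial aborts. By (5) and (8), the expectation lies in $[(1-3\delta/4)Z,\ Z]$. The recorded value always lies in $[0,\ \kappa(2\kappa^2+t)Z]$. By Hoeffding's inequality, the average of $\delta^{-2}(\kappa\ell)^{O(1)}$ parallel trials is within $\delta Z/4$ of its expectation with probability at least $1-\delta$. ∎
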